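# An Extrapolated SQP-Type Proximal Gradient Method: R-Quadratic Convergence on Nonconvex Subanalytic Problems without Constraint Qualifications or Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Yang proved that their SQP-type proximal gradient method (SQP-PG) converges linearly when the constraint Jacobian is surjective and a second-order sufficient condition holds, and they asked for a superlinearly convergent variant. We combine a regularized form of SQP-PG with an extrapolation step and remove both conditions for subanalytic data whose smooth parts have locally Lipschitz derivatives. For every such problem, and for almost every choice of one vector parameter of the method, each bounded run converges R-quadratically. All late iterations use a fixed number of first-order and proximal evaluations, so accuracy $\epsilon$ costs $O(\log\log(1/\epsilon))$ evaluations. Solutions need not be isolated and Lagrange multipliers need not exist. From a feasible starting point, the limit is feasible and satisfies the approximate KKT condition. The results are asymptotic and assume exact arithmetic.

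*Mathematics subject classification:* 90C30, 65K05, 32B20.

*Key words:* Composite optimization, SQP method, Quadratic convergence, Degenerate constraints, Puiseux series.

## 1. Introduction

This paper concerns the problem

$$\min_X\ \psi(X):=f(X)+h(X)\quad\text{s.t.}\quad c(X)\in K, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^p$ are continuously differentiable, $h:\mathbb R^n\to\mathbb R$ is convex, and $K$ is a nonempty closed convex set. We write $\Omega$ for the feasible set. The case $K=\{0\}$ includes composite optimization over the Stiefel manifold [4]. Other choices of $K$ give inequality and conic constraints.

For $K=\{0\}$, Wei and Yang [22] introduced the SQP-PG method. Its search direction solves

$$\min_V\ \langle\nabla f(X),V\rangle+\tfrac12\langle V,\mathcal BV\rangle+h(X+V)\quad\text{s.t.}\quad c(X)+Dc(X)V=0. \tag{1.2}$$

Their main result [22, Theorem 4.3 and Corollary 4.1] is R-linear convergence of a bounded run. It requires that $Dc$ be surjective, that the Hessian of the smooth Lagrangian be positive definite on the tangent space for every multiplier, and that the final penalty parameter exceed the norms of all multipliers. They leave the design of a superlinearly convergent variant open [22, Remark 4.3].

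Related work falls into three groups.

- Convergence of the whole sequence under Kurdyka–Łojasiewicz assumptions is known for an infeasible proximal linearized method [23], an exact penalty method with bounded penalty parameters [12], and a quadratic penalty method [24].
- Superlinear convergence is known for Riemannian proximal Newton methods under second-order and nondegeneracy assumptions [13, 20]. Without nonlinear constraints, it is known under Hölderian error bounds of sufficiently large order [14, 16].
- For degenerate constraints, Anitescu [2] obtains linear convergence under quadratic growth. Hang and Sarabi [11] obtain local superlinear convergence of stabilized SQP under a second-order sufficient condition. Both assume that multipliers exist.

Each of these linear or superlinear rates rests on a regularity condition at the unknown solution. We show that no such condition is needed when the data are subanalytic. This class contains all semialgebraic data, and also analytic $f$ and $c$ with semialgebraic $h$ and $K$.

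Our method, called ESQP-PG, uses a regularized version of (1.2) for global convergence. For fast convergence it uses Newton-type corrections followed by extrapolation. For almost every value of a vector parameter $W$, we prove that each bounded run satisfies

$$\|X_k-X^\star\|\le 2\cdot 2^{-2^{k-1}}\quad\text{for all large }k,$$

with a fixed amount of work per iteration (Theorem 4.2). The exceptional set concerns $W$ only, so no problem instance is excluded.

If the starting point is feasible, as in [22], then $X^\star$ is feasible and satisfies the approximate KKT condition. It is a KKT point if the constraints satisfy an error bound there. Every strict local minimizer, including those considered in [22], attracts nearby feasible starting points when the initial regularization parameter is small (Theorem 4.3). Subanalyticity is not assumed in [22], and we claim no rate without it.

The method builds on several earlier ideas. Extrapolation along a penalty path goes back to Fiacco and McCormick [10]. The closest work is the power series endgame of Morgan, Sommese and Wampler [18], which computes singular solutions of analytic systems from a fractional power expansion of a homotopy path. Similar reparametrizations of central paths appear in [3, 21]. Regularization by a generic parameter comes from [5] (see also [9]), and our residual is Robinson's normal map [19]. Deflation [15] is another route to quadratic convergence, for isolated roots of polynomial systems.

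What we add is a step whose success is guaranteed for nonsmooth, nonconvex constrained problems, together with a rule that needs no knowledge of the exponents involved. To our knowledge, no superlinear rate was previously available for (1.1) in this generality.

Section 2 collects preliminaries and Section 3 states the method. Section 4 contains the convergence analysis. Section 5 gives examples, and Section 6 discusses limitations.

## 2. Notations and Preliminaries

We use Euclidean and operator norms, and write $\|V\|_{\mathcal B}^2:=\langle V,\mathcal BV\rangle$. The coordinate vectors of $\mathbb R^n$ are $E_1,\dots,E_n$. Let $\Pi_K$ be the projection onto $K$ and $N_K$ the normal cone. Put

$$e(X):=c(X)-\Pi_K(c(X)),\qquad P:=\operatorname{prox}_h .$$

Then $e(X)\in N_K(\Pi_K(c(X)))$, and $\frac12\|e\|^2$ has gradient $Dc(X)^*e(X)$. The map $P$ is nonexpansive, and $X=P(Z)$ if and only if $Z-X\in\partial h(X)$.

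**Definition 2.1.** A point $X^\star\in\Omega$ is a *KKT point* if
$$0\in\nabla f(X^\star)+\partial h(X^\star)+Dc(X^\star)^*N_K(c(X^\star)).$$
It satisfies the *approximate KKT (AKKT) condition* (cf. [1]) if there are $X_k\to X^\star$, $\xi_k\in\partial h(X_k)$ and $\Lambda_k\in N_K(\Pi_K(c(X_k)))$ such that
$$\nabla f(X_k)+\xi_k+Dc(X_k)^*\Lambda_k\to0.$$

The AKKT condition is the usual substitute for the KKT condition when multipliers may fail to exist.

We call a set *definable* if it is globally subanalytic, and a map definable if its graph is. Semialgebraic sets and bounded subanalytic sets are definable. We use the following standard facts.

**Proposition 2.1** ([6, 7]).

(i) *Sets described by first-order formulas involving definable sets are definable. A definable family of nonempty sets has a definable selection. A definable subset of $\mathbb R$ is a finite union of points and intervals.*

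(ii) *A definable subset of $\mathbb R^m$ has dimension less than $m$ if and only if it is Lebesgue null, and then it is nowhere dense. Definable maps do not increase dimension. A definable map on an open set is $C^2$ outside a relatively closed definable subset of lower dimension.*

(iii) *If a definable subset of $(0,t_0)\times\mathbb R^n$ has finite fibers over $(0,t_0)$, then over some interval $(0,\bar t)$ it is a finite union of graphs of definable maps.*

(iv) *A definable function on $(0,t_0)$ has a limit in $[-\infty,\infty]$ at $0$. A bounded definable map $\zeta:(0,t_0)\to\mathbb R^n$ has a Puiseux expansion: for small $t$, $\zeta(t)=\hat\zeta(t^{1/q_0})$, where $q_0$ is a positive integer and $\hat\zeta$ is a convergent power series.*

By (iv), a bounded positive definable function exceeds $t^b$ for some integer $b$ and all small $t>0$.

## 3. Algorithm Descriptions

The following two assumptions are in force from now on.

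**Assumption 3.1.** The maps $\nabla f$ and $Dc$ are locally Lipschitz, and $h$ is finite and convex.

**Assumption 3.2.** The matrices $\mathcal B_l$ used below are symmetric, with eigenvalues in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$.

### 3.1. The ESQP-PG algorithm

Fix a starting point $X_0$ and a vector $W\in\mathbb R^n$. For $t\in(0,1]$, define

$$g_t(X):=f(X)+\frac1{2t}\|e(X)\|^2+\frac t2\|X-W\|^2,\qquad \Phi_t:=g_t+h,$$

and the normal map

$$\Theta(Z,t):=\nabla g_t(P(Z))+Z-P(Z).$$

If $\Theta(Z,t)=0$, then $P(Z)$ is stationary for $\Phi_t$. One value of $\Theta$ requires one evaluation each of $P$, $\nabla f$, $c$, $Dc$ and $\Pi_K$. By Assumption 3.1, for each ball there is $L>0$ such that

$$\Theta(\cdot,t)\ \text{ and }\ \Phi_t\circ P\ \text{ are }(L/t)\text{-Lipschitz on that ball for all }t\in(0,1]. \tag{3.1}$$

The method maintains a number $s\in(0,1/4]$ and an integer $N\ge1$. They determine

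$$q:=\operatorname{lcm}(1,\dots,N),\qquad t:=s^{q},\qquad \tau:=t^N,\qquad d:=6Nq. \tag{3.2}$$

We call $Z$ *admissible for $(s,N)$* if

$$\|\Theta(Z,t)\|\le\tau\quad\text{and}\quad \Phi_t(P(Z))\le\Phi_t(X_0)+\sqrt s. \tag{3.3}$$

**Algorithm 3.1 (ESQP-PG).**

*Input:* $X_0,W\in\mathbb R^n$, $s_1\in(0,1/4]$ and $\gamma,\sigma\in(0,1)$.

Set $N_1=1$. Obtain $Z_1$ from Algorithm 3.2 with input $(X_0,s_1,N_1)$. For $k=1,2,\dots$:

1. Set $X_k=P(Z_k)$ and $s_{k+1}=s_k^2$.
2. Apply Algorithm 3.3 to $(Z_k,s_k,N_k)$.
3. If it succeeds, let $Z_{k+1}$ be its output and set $N_{k+1}=N_k$.
4. Otherwise set $N_{k+1}=N_k+1$, and obtain $Z_{k+1}$ from Algorithm 3.2 with input $(X_k,s_{k+1},N_{k+1})$.

Both subroutines return admissible points, so $Z_k$ is admissible for $(s_k,N_k)$. We write $t_k$ for the corresponding value of $t$.

### 3.2. The regularized SQP-PG phase

At a point $Y$, we solve the strongly convex problem

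$$\min_V\ \langle\nabla f(Y)+t(Y-W),V\rangle+\frac12\|V\|_{\mathcal B}^2+h(Y+V)+\frac1{2t}\operatorname{dist}^2\big(c(Y)+Dc(Y)V,K\big). \tag{3.4}$$

For $K=\{0\}$, its formal limit as $t\to0$ is (1.2). Unlike (1.2), it is solvable whatever the rank of $Dc(Y)$.

**Algorithm 3.2 (SQP-PG phase).**

*Input:* $(X,s,N)$, with $t$ given by (3.2).

Let $Y_0$ minimize $\Phi_t$ over $\{X,X_0\}$. For $l=0,1,\dots$:

1. Put $Z=Y_l-\nabla g_t(Y_l)$. Return $Z$ if it satisfies (3.3) and $\|P(Z)-Y_l\|\le\sqrt{s_1}$.
2. Let $V_l$ solve (3.4) with $Y=Y_l$ and $\mathcal B=\mathcal B_l$.
3. Let $\alpha_l$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that $\alpha\|V_l\|\le\sqrt{s_1}$ and
$$\Phi_t(Y_l+\alpha V_l)\le\Phi_t(Y_l)-\frac\sigma2\alpha\|V_l\|_{\mathcal B_l}^2.$$
4. Set $Y_{l+1}=Y_l+\alpha_lV_l$.

The comparison with $X_0$ is a standard safeguard in penalty methods; see, for example, [17].

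### 3.3. The extrapolation step

This step approximates zeros of $\Theta(\cdot,u^q)$ at $d+1$ nodes $u$ very close to $s$, and extrapolates them to $u=s^2$. Clustering the nodes keeps all the computed zeros on one solution curve and lets them share one Jacobian.

**Algorithm 3.3 (Extrapolation).**

*Input:* $(Z,s,N)$, with $q,t,\tau,d$ given by (3.2).

1. Form the matrix $J$ with columns $\big(\Theta(Z+\tau E_j,t)-\Theta(Z,t)\big)/\tau$. If $J$ is singular, report failure.
2. For $i=0,\dots,d$, put $u_i=s(1-i\tau/d)$. Let $Z^{(i)}$ be the result of $4d+6$ iterations, started at $Z$, of the map
$$T_i(Y):=Y-J^{-1}\Theta(Y,u_i^q).$$
3. Let $Z^+$ be the value at $s^2$ of the polynomial of degree at most $d$ that interpolates the pairs $(u_i,Z^{(i)})$.
4. If $Z^+$ is admissible for $(s^2,N)$ and $\|Z^+-Z\|\le\sqrt s$, report success and return $Z^+$. Otherwise report failure.

Let $\mathcal S$ consist of all points $X_k$ and all iterates $Y_l$ of all calls to Algorithm 3.2. As in [22], we study bounded runs.

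**Assumption 3.3.** The set $\mathcal S$ is bounded.

**Remark 3.1.** Each $X\in\mathcal S$ satisfies $\Phi_t(X)\le\Phi_t(X_0)+\sqrt{s_1}$ for some $t\le s_1$. If $X_0\in\Omega$, it follows that

$$\psi(X)+\frac{\|e(X)\|^2}{2s_1}\le\psi(X_0)+\frac{s_1}2\|X_0-W\|^2+\sqrt{s_1}\qquad\forall X\in\mathcal S. \tag{3.5}$$

Assumption 3.3 therefore holds if $X_0\in\Omega$ and the function on the left has bounded sublevel sets.

## 4. Convergence Analysis

We first show that the method is well defined and identify its accumulation points. We then prove the rate for subanalytic data, and finally study the behavior near local minimizers.

### 4.1. Global convergence

**Lemma 4.1.** *Under Assumptions 3.1–3.3, every call to Algorithm 3.2 terminates.*

*Proof.* Suppose that a call does not terminate. Write the objective of (3.4) at $Y_l$ as $m_l(V)+\frac12\|V\|_{\mathcal B_l}^2$, after adding a constant so that $m_l(0)=\Phi_t(Y_l)$. The function $m_l$ is convex, and

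$$-\mathcal B_lV_l\in\partial m_l(V_l). \tag{4.1}$$

Hence $m_l(0)-m_l(V_l)\ge\|V_l\|_{\mathcal B_l}^2$. The sets $\partial m_l(0)$ are uniformly bounded, so $\{V_l\}$ is bounded.

By Assumption 3.1, there is $C$, independent of $l$, such that for $\alpha\in[0,1]$,

$$\Phi_t(Y_l+\alpha V_l)\le m_l(\alpha V_l)+C\alpha^2\|V_l\|^2\le\Phi_t(Y_l)-\alpha\|V_l\|_{\mathcal B_l}^2+C\alpha^2\|V_l\|^2 .$$

Thus the stepsizes $\alpha_l$ exist and are bounded away from zero. Since $\Phi_t$ is bounded below on $\mathcal S$, we get $V_l\to0$.

Let $\bar Y$ be an accumulation point of $\{Y_l\}$. Passing to the limit in (4.1) gives $-\nabla g_t(\bar Y)\in\partial h(\bar Y)$. So $\bar Z:=\bar Y-\nabla g_t(\bar Y)$ satisfies $P(\bar Z)=\bar Y$ and $\Theta(\bar Z,t)=0$. Also $\Phi_t(\bar Y)\le\Phi_t(X_0)$.

All three inequalities tested in step 1 therefore hold strictly at $\bar Y$. By continuity they hold at some $Y_l$, a contradiction. □

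**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, and let $X^\star$ be an accumulation point of $\{X_k\}$.*

(i) *The point $X^\star$ is stationary for the constraint violation, that is, $Dc(X^\star)^*e(X^\star)=0$.*

(ii) *If $X_0\in\Omega$, then $X^\star\in\Omega$ and $\psi(X^\star)\le\psi(X_0)$.*

(iii) *If $X^\star\in\Omega$, then it satisfies the AKKT condition. If, moreover, $\operatorname{dist}(X,\Omega)\le C\|e(X)\|$ for some $C$ and all $X$ near $X^\star$, then it is a KKT point.*

*Proof.* Put $\xi_k:=Z_k-X_k\in\partial h(X_k)$ and $\Lambda_k:=e(X_k)/t_k$. The sequence $\{\xi_k\}$ is bounded. By (3.3),

$$\|\nabla f(X_k)+\xi_k+Dc(X_k)^*\Lambda_k\|\le t_k\big(1+\|X_k-W\|\big)\to0. \tag{4.2}$$

Multiplying by $t_k$ proves (i).

If $X_0\in\Omega$, then (3.3) gives $\psi(X_k)+\|e(X_k)\|^2/(2t_k)\le\psi(X_0)+o(1)$. This proves (ii).

The first claim of (iii) follows from (4.2). For the second, take $X$ near $X^\star$ and write $e=e(X)$. Choose $U$ with $X+U\in\Omega$ and $\|U\|\le C\|e\|$. Since $e$ is normal to $K$ at $c(X)-e$,

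$$0\ge\langle e,\,c(X+U)-c(X)+e\rangle\ge\|e\|^2-C\|Dc(X)^*e\|\,\|e\|-O(\|e\|^3).$$

Hence $\|e\|\le2C\|Dc(X)^*e\|$ near $X^\star$. By (4.2), $\{\Lambda_k\}$ is then bounded along any subsequence on which $X_k\to X^\star$. Taking limits in (4.2) gives the KKT condition. □

The error bound in (iii) holds, in particular, when $Dc(X^\star)$ is surjective.

### 4.2. Quadratic convergence

**Assumption 4.1.** The set $K$ and the graphs of $f$, $h$ and $c$ are subanalytic.

Under this assumption, the restrictions of $f$, $h$ and $c$ to balls are definable. By Proposition 2.1(i), so are those of $\nabla f$, $Dc$, $P$ and $\Pi_K$. Hence $\Theta$ is definable on the product of any ball with $(0,1)$.

For $R>0$, we call $W$ *$R$-regular* if there is $t_R>0$ with the following property. Whenever $0<t<t_R$, $\|Z\|\le R$ and $\Theta(Z,t)=0$, the map $\Theta$ is $C^2$ near $(Z,t)$ and $D_Z\Theta(Z,t)$ is invertible.

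**Lemma 4.2.** *Under Assumptions 3.1 and 4.1, almost every $W$ is $R$-regular for all $R>0$. For each fixed $R$, the vectors that are not $R$-regular form a nowhere dense set.*

*Proof.* It suffices to consider integers $R$. Write $\Theta(Z,t)=t\,(H(Z,t)-W)$, where $H$ does not depend on $W$. Consider the definable map

$$\hat H(Z,t):=(H(Z,t),t)\quad\text{on}\quad\{\|Z\|<R+1\}\times(0,1).$$

It is $C^2$ outside a relatively closed definable set $\Sigma_1$ of dimension at most $n$. Let $\Sigma_2$ be the set of points outside $\Sigma_1$ at which $D_ZH$ is singular. These are critical points of $\hat H$.

The set $\hat H(\Sigma_1)$ is null by Proposition 2.1(ii), and $\hat H(\Sigma_2)$ is null by Sard's theorem. Thus $\mathcal C:=\hat H(\Sigma_1\cup\Sigma_2)$ is a definable null subset of $\mathbb R^{n+1}$.

Let $\mathcal N$ be the set of $W$ for which the slice $\{t:(W,t)\in\mathcal C\}$ contains an interval. It is definable, and it is null by Fubini's theorem. Hence it is nowhere dense.

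For $W\notin\mathcal N$, the slice is finite and misses some interval $(0,t_R)$. Since $\Theta(Z,t)=0$ means $\hat H(Z,t)=(W,t)$, such a $W$ is $R$-regular. □

As $t\to0$, the zeros of $\Theta(\cdot,t)$ may become singular and may approach points of nondifferentiability. The next lemma shows that this happens at most at a polynomial rate.

**Lemma 4.3.** *Let Assumptions 3.1 and 4.1 hold, and let $W$ be $R$-regular. There are $\bar t\in(0,1/2)$, positive integers $b,b'$, and finitely many definable maps $\zeta:(0,\bar t)\to\{\|Z\|\le R\}$, called branches, with $\Theta(\zeta(t),t)=0$. They satisfy the following for all $t\in(0,\bar t)$, where $\omega:=t^{-b}$.*

(i) *For each branch, $A:=D_Z\Theta(\zeta(t),t)$ satisfies $\|A^{-1}\|\le\omega$. If $\|Y-\zeta(t)\|\le1/\omega$ and $|t'-t|\le1/\omega$, then $D_Z\Theta(Y,t')$ exists and*
$$\|D_Z\Theta(Y,t')-A\|\le\omega\big(\|Y-\zeta(t)\|+|t'-t|\big).$$

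(ii) *If $\|Z\|\le R$ and $\|\Theta(Z,t)\|\le t^{b'}$, then $\|Z-\zeta(t)\|\le2\omega\|\Theta(Z,t)\|$ for some branch $\zeta$.*

*Proof.* For $t<t_R$, the zeros of $\Theta(\cdot,t)$ in the closed ball of radius $R$ form a compact set of isolated points. They are therefore finite in number. By Proposition 2.1(iii), for small $t$ they are exactly the values of finitely many definable branches.

Fix a branch. Let $r(t)$ be the supremum of all $r\in(0,t/2]$ for which the assertions of (i) hold with $1/r$ in place of $\omega$. If they hold for one $r$, they hold for every smaller one. By $R$-regularity, $r(t)>0$. The function $r$ is definable, so $r(t)>t^b$ for some $b$ and all small $t$. Taking the largest $b$ over the branches proves (i).

Next, define

$$m(t):=\min\Big\{1,\ \inf\big\{\|\Theta(Z,t)\|:\ \|Z\|\le R,\ \|Z-\zeta(t)\|\ge\omega^{-2}\text{ for all branches }\zeta\big\}\Big\}.$$

This function is definable, and it is positive by compactness. Hence $m(t)>t^{b'}$ for some $b'$ and all small $t$.

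For $Z$ as in (ii), some branch therefore satisfies $\|Z-\zeta(t)\|<\omega^{-2}$. Integrating the estimate in (i) along the segment from $\zeta(t)$ to $Z$ gives

$$\|\Theta(Z,t)\|\ge\frac1\omega\|Z-\zeta(t)\|-\frac\omega2\|Z-\zeta(t)\|^2\ge\frac1{2\omega}\|Z-\zeta(t)\|.\qquad\square$$

We now prove the central estimate. The threshold $\bar s$ must be independent of $N$, because the algorithm raises $N$ after each failure.

**Proposition 4.1.** *Let Assumptions 3.1 and 4.1 hold, and let $W$ be $R$-regular. There are $\bar N$ and $\bar s>0$ such that Algorithm 3.3 succeeds whenever $N\ge\bar N$, $s\le\bar s$, $\|Z\|\le R$, and $Z$ is admissible for $(s,N)$.*

*Proof.* The argument has four parts.

**Part (I): constants and choice of a branch.** For each branch of Lemma 4.3, put

$$\varphi_\zeta(t):=\Phi_t(P(\zeta(t)))-\Phi_t(X_0).$$

Call the branch *low* if $\lim_{t\downarrow0}\varphi_\zeta(t)\le0$. Apply Proposition 2.1(iv) to all branches, and to $\max\{\varphi_\zeta,0\}$ for the low ones. After reducing $\bar t$, we obtain a common integer $q_0$ and constants $\rho\in(0,1]$, $M>0$ and $\delta>0$ with these properties on $(0,\bar t)$:

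- each branch has the form $\zeta(t)=\hat\zeta(t^{1/q_0})$, where $\hat\zeta$ is holomorphic near the closed complex disc of radius $\rho$ and $\|\hat\zeta\|\le M$ on that disc;
- $\varphi_\zeta(t)\le t^{1/q_0}$ for each low branch;
- $\varphi_\zeta(t)\ge\delta$ for every other branch.

Let $L$ be the constant in (3.1) for the ball of radius $R+1$, and set

$$\bar N:=\max\{6b+2,\ b',\ q_0\}.$$

Below, "for small $s$" refers to a threshold that depends only on $n,L,M,\rho,\delta$ and $\bar t$. We take $\bar s$ below all these thresholds and below $\min\{\bar t,\rho/2,1/6\}$.

Let $N\ge\bar N$. Then $q_0$ divides $q$. With $\omega=t^{-b}\ge1$, we have

$$\tau\le t^3,\qquad t\le s,\qquad \omega\tau\le t^2,\qquad \omega^3\sqrt\tau\le t. \tag{4.3}$$

By (3.3) and Lemma 4.3(ii), there is a branch $\zeta$ with

$$\|Z-\zeta(t)\|\le2\omega\tau. \tag{4.4}$$

By (3.1), (3.3) and (4.3), for small $s$,

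$$\varphi_\zeta(t)\le\sqrt s+2L\omega\tau/t\le\sqrt s+2Ls<\delta .$$

So this branch is low.

Put $\eta(u):=\hat\zeta(u^{q/q_0})$, so that $\eta(u)=\zeta(u^q)$ for $0<u\le s$. Since $q/q_0$ is a positive integer and $\rho\le1$, the map $\eta$ is holomorphic and bounded by $M$ on the disc of radius $\rho$. Cauchy's estimates give, independently of $N$,

$$\|\eta^{(j)}(u)\|\le M\,j!\,(2/\rho)^j\qquad\text{for }0\le u\le\rho/2,\ j\ge0. \tag{4.5}$$

**Part (II): accuracy at the nodes.** By (4.5) and $qs^q\le1$, for small $s$,

$$\|\eta(u_i)-\zeta(t)\|\le(2M/\rho)s\tau\le\tau,\qquad |u_i^q-t|\le qt\tau\le\tau. \tag{4.6}$$

Let $\mathbb B$ be the closed ball of radius $4\omega\tau$ about $\zeta(t)$. By (4.3), $4\omega\tau\le1/\omega$. Lemma 4.3(i) then gives

$$\|D_Z\Theta(Y,t')-A\|\le5\omega^2\tau\qquad\text{for }Y\in\mathbb B,\ |t'-t|\le\tau .$$

The segments $[Z,Z+\tau E_j]$ lie in $\mathbb B$, so $\|J-A\|\le5\sqrt n\,\omega^2\tau$. For small $s$, we have $\|A^{-1}\|\,\|J-A\|\le5\sqrt n\,t\le1/2$. Hence $J$ is invertible and $\|J^{-1}\|\le2\omega$. For $Y\in\mathbb B$ and small $s$, it follows that

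$$\|DT_i(Y)\|=\big\|J^{-1}\big(J-D_Z\Theta(Y,u_i^q)\big)\big\|\le20\sqrt n\,\omega^3\tau\le20\sqrt n\,t\sqrt\tau\le\sqrt\tau .$$

The point $\eta(u_i)$ is fixed by $T_i$. By (4.4) and (4.6), the ball of radius $3\omega\tau$ about this point contains $Z$ and lies in $\mathbb B$. Thus $T_i$ maps that ball into itself, and

$$\|Z^{(i)}-\eta(u_i)\|\le3\omega\tau\cdot\tau^{2d+3}\le\tau^{2d+3}. \tag{4.7}$$

**Part (III): the extrapolation error.** Let $\ell_0,\dots,\ell_d$ be the Lagrange basis polynomials of the nodes. The nodes have spacing $s\tau/d$, and $|s^2-u_i|\le s$. Using $d^d\le3^d\,d!$ and $\tau\le1/6$, we get

$$\sum_{i=0}^d|\ell_i(s^2)|\le\sum_{i=0}^d\frac{(d/\tau)^d}{i!\,(d-i)!}=\frac{(2d/\tau)^d}{d!}\le\Big(\frac6\tau\Big)^d\le\tau^{-2d}. \tag{4.8}$$

Apply the interpolation remainder formula to each component of $\eta$ on $[0,s]$, and use (4.5). If $2\sqrt s\le\rho$ and $M\sqrt{ns}\le1$, this gives

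$$\Big\|\eta(s^2)-\sum_{i=0}^d\ell_i(s^2)\eta(u_i)\Big\|\le\sqrt n\,M\Big(\frac{2s}\rho\Big)^{d+1}\le s^{d/2}=\tau^3. \tag{4.9}$$

Since $Z^+=\sum_i\ell_i(s^2)Z^{(i)}$ and $\eta(s^2)=\zeta(t^2)$, estimates (4.7)–(4.9) yield

$$\|Z^+-\zeta(t^2)\|\le2\tau^3. \tag{4.10}$$

**Part (IV): the acceptance test.** Replacing $s$ by $s^2$ in (3.2) replaces $t$ by $t^2$ and $\tau$ by $\tau^2$. By (3.1), (4.3) and (4.10), for small $s$,

$$\|\Theta(Z^+,t^2)\|\le2L\tau^3/t^2\le2Lt\,\tau^2\le\tau^2 .$$

The same Lipschitz estimate applies to $\Phi_{t^2}\circ P$. Since the branch is low,

$$\Phi_{t^2}(P(Z^+))-\Phi_{t^2}(X_0)\le\varphi_\zeta(t^2)+\tau^2\le s^{2q/q_0}+s^2\le2s^2\le s .$$

Thus $Z^+$ is admissible for $(s^2,N)$. Finally, by (4.4), (4.5) and (4.10), for small $s$,

$$\|Z^+-Z\|\le2\tau^3+\|\eta(s^2)-\eta(s)\|+2\omega\tau\le(4+2M/\rho)s\le\sqrt s .$$

Both tests in step 4 hold. □

The main result follows.

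**Theorem 4.2.** *Let Assumptions 3.1, 3.2 and 4.1 hold. There is a Lebesgue null set, depending only on $f,h,c$ and $K$, such that for every $W$ outside it, each run of Algorithm 3.1 satisfying Assumption 3.3 has the following properties.*

(i) *There is $k_0$ such that Algorithm 3.3 succeeds at every iteration $k\ge k_0$. In particular, $N_k$ and $d$ are constant for $k\ge k_0$.*

(ii) *The sequence $\{X_k\}$ converges to a point $X^\star$ with the properties listed in Theorem 4.1, and*
$$\|X_k-X^\star\|\le2\sqrt{s_k}\le2\cdot2^{-2^{k-1}}\qquad\forall k\ge k_0. \tag{4.11}$$

(iii) *Each iteration $k\ge k_0$ uses at most $n+2+(d+1)(4d+6)$ values of $\Theta$, two values of the merit function, and one $n\times n$ factorization. The number of its other arithmetic operations is bounded independently of $k$.*

*Proof.* By Lemma 4.2, we may assume that $W$ is $R$-regular for all $R$. Since $\{X_k\}$ is bounded and $Z_k-X_k\in\partial h(X_k)$, there is $R$ with $\|Z_k\|\le R$ for all $k$. Take $\bar N$ and $\bar s$ from Proposition 4.1.

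Only finitely many iterations have $s_k>\bar s$. Any other iteration can fail only if $N_k<\bar N$, and each failure increases $N_k$ by one. This proves (i).

For $k\ge k_0$, the acceptance test gives $\|X_{k+1}-X_k\|\le\|Z_{k+1}-Z_k\|\le\sqrt{s_k}$. Also $\sqrt{s_{k+1}}=s_k\le\frac12\sqrt{s_k}$. Summing, and using $s_k=s_1^{2^{k-1}}$ with $s_1\le1/4$, proves (ii).

Assertion (iii) follows from (i) by counting the operations in Algorithm 3.3. □

**Corollary 4.1.** *For each run covered by Theorem 4.2, there are $C_0$ and $C_1$ with the following property. For every $\epsilon\in(0,1/4)$, an iterate with $\|X_k-X^\star\|\le\epsilon$ is reached after at most $C_0+C_1\log\log(1/\epsilon)$ evaluations of $f,\nabla f,h,\operatorname{prox}_h,c,Dc$ and $\Pi_K$. The whole run solves only finitely many subproblems (3.4).*

*Proof.* By Lemma 4.1, the work before iteration $k_0$ is finite. By (4.11), any $k\ge\max\{k_0,\,1+\log_2\log_2(2/\epsilon)\}$ suffices. Now apply Theorem 4.2(iii). □

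**Remark 4.1.** Drawing $W$ once from a distribution with a density gives these conclusions with probability one.

Randomness can also be avoided. Fix a sequence in the unit ball that takes each value of a dense subset infinitely often. At each failure, replace $W$ by the next term before calling Algorithm 3.2. Lemma 4.1 and Theorem 4.1 are unaffected.

For a bounded run of this variant, choose $R$ as above. By Lemma 4.2, some value in the dense subset is $R$-regular. If failures never ceased, that value would be selected infinitely often. By Proposition 4.1, no failure follows a sufficiently late selection, a contradiction. So (i)–(iii) hold for every bounded run of this variant.

### 4.3. Convergence to local minimizers

The next lemma uses a curve selection argument of the kind found in [8].

**Lemma 4.4.** *Let Assumptions 3.1 and 4.1 hold, and let $\bar X\in\Omega$. For all $X$ in some open neighborhood of $\bar X$, all $\xi\in\partial h(X)$ and all $\mu\ge0$,*
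$$\psi(X)-\psi(\bar X)\le2\|X-\bar X\|\,\big\|\nabla f(X)+\xi+\mu Dc(X)^*e(X)\big\|. \tag{4.12}$$

*Proof.* Consider the points in the unit ball about $\bar X$ that violate (4.12) for some $\xi$ and $\mu$. They form a definable set that does not contain $\bar X$. Suppose that $\bar X$ lies in its closure. By Proposition 2.1(i), the set contains a definable curve $X(r)$ with $\|X(r)-\bar X\|=r$ for small $r>0$.

Put $G(r):=\psi(X(r))-\psi(\bar X)$ and $Q(r):=\frac12\|e(X(r))\|^2$. Then $0<G(r)=O(r)$ and $0\le Q(r)\to0$. Differentiating the Puiseux expansions of $X$, $G$ and $Q$ shows that, for small $r$,

$$\|X'(r)\|\le\tfrac32,\qquad rG'(r)\ge\tfrac34G(r),\qquad Q'(r)\ge0 .$$

For any $\xi\in\partial h(X(r))$, the differentiable function $r'\mapsto h(X(r'))-\langle\xi,X(r')\rangle$ has a minimum at $r$. Hence $(h\circ X)'(r)=\langle\xi,X'(r)\rangle$. For every $\mu\ge0$, it follows that at $X=X(r)$,

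$$\big\langle\nabla f(X)+\xi+\mu Dc(X)^*e(X),\,X'(r)\big\rangle=G'(r)+\mu Q'(r)\ge\frac{3G(r)}{4r}.$$

This implies (4.12) at $X(r)$ for all $\xi$ and $\mu$, a contradiction. □

**Theorem 4.3.** *Let Assumptions 3.1, 3.2 and 4.1 hold, and let $W$ be as in Theorem 4.2. Let $S\subset\Omega$ be a nonempty compact set on which $\psi$ equals a constant $\bar\psi$. Suppose that $\psi>\bar\psi$ at all other feasible points of some neighborhood of $S$. Then there is $\delta>0$ such that every run with*
$$X_0\in\Omega,\qquad\operatorname{dist}(X_0,S)\le\delta,\qquad s_1\le\delta$$
*satisfies Assumption 3.3 and the conclusions of Theorem 4.2, with $X^\star\in S$.*

*Proof.* Choose $r>0$ such that $T:=\{X:\operatorname{dist}(X,S)\le2r\}$ lies in the given neighborhood. By compactness, we may also assume that $T$ is covered by the neighborhoods that Lemma 4.4 assigns to the points of $S$.

There is $\beta>0$ such that

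$$\psi(X)+\frac{\|e(X)\|^2}{2\beta}>\bar\psi+\beta\qquad\text{whenever }r\le\operatorname{dist}(X,S)\le2r. \tag{4.13}$$

Otherwise, letting $\beta\to0$ would produce a feasible point of this compact shell with $\psi\le\bar\psi$.

Choose $\delta\le\min\{\beta,r^2\}$ so small that the right side of (3.5) is at most $\bar\psi+\beta$. By (3.5) and (4.13), no point of $\mathcal S$ lies in the shell. We may assume $\delta<r$, so that $\operatorname{dist}(X_0,S)<r$.

Every point of $\mathcal S$ other than $X_0$ lies within $\sqrt{s_1}\le r$ of a point generated earlier. By induction, all of $\mathcal S$ lies within distance $r$ of $S$. Assumption 3.3 therefore holds, and Theorems 4.1 and 4.2 give a limit $X^\star\in T\cap\Omega$.

For some $\bar X\in S$, inequality (4.12) holds near $X^\star$. Apply it with $X=X_k$, $\xi=\xi_k$ and $\mu=1/t_k$. By (4.2), we obtain $\psi(X^\star)\le\bar\psi$. Hence $X^\star\in S$. □

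**Remark 4.2.** A point satisfying the hypotheses of [22, Theorem 4.3] is a strict local minimizer by [22, Lemma 4.4]. For subanalytic data it is therefore covered by Theorem 4.3, with $S$ a singleton.

## 5. Examples

### 5.1. Sparse problems with quadratic constraints

The four test families of [22] are compressed modes, sparse PCA, quadratically constrained composite optimization, and sparse multiview CCA. Each has a quadratic $f$, quadratic equality constraints, and $h=\Upsilon\|\cdot\|_1$ with $\Upsilon>0$. So Assumptions 3.1 and 4.1 hold.

In the first two families, $\|e(X)\|^2=\|X^\top X-I\|^2$ grows quartically. The same growth holds in sparse multiview CCA when the covariance matrix is positive definite. In the remaining family, $\psi$ is coercive when $f$ is a positive semidefinite quadratic form. The instances in [22] have these properties.

By Remark 3.1, every run with a feasible start is then bounded. Thus, on every such instance and for almost every $W$, ESQP-PG converges R-quadratically from every feasible starting point.

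### 5.2. Degenerate solutions

Consider $\min\{x^4+|y|:\ y=0\}$. The original SQP-PG method with $\mathcal B_k=I$, started at $(x_0,0)$ with $0<x_0<1/2$, generates

$$x_{k+1}=x_k(1-4\alpha_kx_k^2),\qquad0<\alpha_k\le1.$$

The iterates are positive, and $x_{k+1}/x_k\to1$ as $x_k\to0$. So the unmodified method need not converge even linearly on semialgebraic problems with a surjective constraint Jacobian.

Next consider

$$\min\ x+y^4+|z|\quad\text{s.t.}\quad x^2=0 .$$

The origin is the unique minimizer and the only point satisfying the AKKT condition. It has no Lagrange multiplier, and quadratic growth fails along the feasible $y$-axis. For $W=(w_1,w_2,w_3)$ with $w_2\ne0$, the stationary point of $\Phi_t$ satisfies, as $t\to0$,

$$x(t)\sim-(t/2)^{1/3},\qquad y(t)\sim(w_2t/4)^{1/3},\qquad z(t)=0 .$$

This path is not differentiable in $t$ at $0$, but it is analytic in $t^{1/3}$. This is the reason for the substitution $t=s^q$. By Remark 3.1 and Theorem 4.2, for almost every $W$, ESQP-PG converges R-quadratically to the origin from every feasible point.

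## 6. Conclusion and Future Work

For subanalytic data, regularizing SQP-PG and adding an extrapolation step gives R-quadratic convergence of bounded runs, for almost every $W$ and with a fixed cost per late iteration. No second-order condition, constraint qualification or penalty threshold is needed. Within this class, the result supplies the superlinear rate sought in [22], and it also covers inequality constraints.

The analysis is asymptotic and assumes exact arithmetic. We give no bound on $k_0$, on the final degree $d$, or on the cost of the SQP-PG phases, and these may be very large. The clustered nodes also call for high working precision. We report no numerical experiments and make no claim of practical efficiency.

A natural next step is to estimate the Puiseux denominator from the iterates, as is done in homotopy endgames. Another is to bound the constants in terms of the dimension and degree of semialgebraic data.
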